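# Private Alternating Least Squares Revisited: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the utility theorem of Chien et al. (2021) for differentially private alternating least squares (DPALS). The original argument imports the non-private analysis of alternating minimization and shows by induction that both factors stay incoherent. We need neither step. The user update increases the error by at most a constant factor, even when the item embeddings are coherent. The clipping that DPALS performs for privacy then makes the item update a contraction. The error analysis uses only standard matrix tail bounds, and it improves the stated Frobenius bound by a factor of $\sqrt m$, where $m$ is the number of items. A separate argument shows that, at the usual privacy levels, privacy itself can replace the fresh samples assumed in the original analysis.

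## 1 Introduction

Let $M\in\mathbb R^{n\times m}$ be a rank-$r$ matrix holding the ratings of $n$ users for $m$ items. Low-rank matrix completion asks for embeddings $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{m\times r}$ with $UV^\top\approx M$, given a random set of entries. Under user-level joint differential privacy (Kearns et al., 2014; Jain et al., 2018), the shared matrix $V$ must reveal little about any user, and each user computes her own row of $U$.

Chien et al. (2021) proposed DPALS for this problem. Their main result, Theorem 2 of their paper, shows that it recovers an incoherent matrix from polylogarithmically many ratings per user. Their proof rests on Theorem 5.1 and Lemmas 5.5–5.7 and C.2 of Jain et al. (2013). It truncates the starting point, follows two QR factorizations through the noise, and proves that all iterates are incoherent, so that clipping never occurs.

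Controlling the coherence of the iterates is also central to the non-private analyses in Table 1. The closest to ours are those of Li et al. (2016), who enforce incoherence by clipping both factors, and Abbasi & Vaswani (2024), who track the same Frobenius subspace distance as we do. Neither covers DPALS, whose item update is unclipped and has a noisy Gram matrix.

Our contributions are as follows.

**A proof without an incoherence induction.** We carry one number from round to round: the distance from the span of $V$ to the row space of $M$. Two deterministic lemmas, one for each update, show that it contracts down to the noise level (Section 4). The starting point need not be truncated.

**Privacy in place of fresh samples.** Chien et al. analyze DPALS with new observations for each update, while their pseudocode reuses one set. We prove their theorem in their model. We then extend it to a single set of observations when $\varepsilon$ is at most a small multiple of $\log^2 n$ (Section 4.1). The main proof does not use this extension.

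*Table 1. How analyses of alternating minimization control coherence.*

| Analysis | Method | Privacy noise |
|---|---|---|
| Jain et al. (2013); Gu et al. (2024); Abbasi & Vaswani (2024) | Truncated start, induction on both factors | No |
| Hardt (2014) | Truncated start, randomized orthonormalization | No |
| Li et al. (2016) | Clipping of both factors | No |
| Chien et al. (2021) | Truncated start, induction on both factors | Yes |
| **This work (Theorem 2)** | Existing clipping of $U$; no control of $V$ | Yes |

Several ingredients are borrowed. Jain et al. (2013) introduced the view of a least squares update as a perturbed power step. Bounding the perturbation by the spectral norm of the centered sampling mask follows Keshavan et al. (2010), Bhojanapalli & Jain (2014) and Li et al. (2016). The extension combines the leave-one-out idea (e.g., Ma et al., 2020) with the principle that privacy permits data reuse (Dwork et al., 2015).

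## 2 Background

### 2.1 Notation

The index $i$ always denotes a user and $j$ an item. We write $A_i$ for the $i$-th row of $A$, viewed as a column vector. The spectral, Frobenius and entrywise maximum norms are $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$, and $A^+$ is the pseudoinverse. For $\Omega\subseteq[n]\times[m]$, let $\Omega_i$ be the items of user $i$ and $\Omega_j$ the users of item $j$.

We fix a constant $C_0\ge3$. All other constants, including those hidden by $\lesssim$, depend only on $C_0$.

### 2.2 Matrix Completion

Let $M=U^*\Sigma^*V^{*\top}$ be the singular value decomposition of $M$, with singular values $\sigma_1^*\ge\dots\ge\sigma_r^*>0$ and $\kappa=\sigma_1^*/\sigma_r^*$. As in Chien et al., we take $n\ge m$ and make two assumptions.

**Assumption 1 (Incoherence).** $\|U_i^*\|\le\mu\sqrt{r/n}$ and $\|V_j^*\|\le\mu\sqrt{r/m}$ for all $i,j$. In particular, $\mu\ge1$.

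**Assumption 2 (Fresh samples).** In round $t$, the item update sees a set $\Omega^t$ and the user update sees a set $S^t$. Each entry belongs to $\Omega^t$ with probability $p$ and to $S^t$ with probability $q=p/T$, where $T$ is the number of item updates. All these choices are independent of one another and of the starting point.

Fresh sampling is the convention stated in Section 3.1 and Appendix B of Chien et al. Their user update retains a $1/T$ fraction of its sample, which we read as retaining each entry with probability $1/T$.

### 2.3 Joint Differential Privacy

Consider an algorithm that gives an output to each user. It is $(\varepsilon,\delta)$-*jointly differentially private* (joint DP) if the following holds whenever one user's record is added or removed. The two joint laws $P,P'$ of the other users' outputs satisfy $P(\mathcal B)\le e^\varepsilon P'(\mathcal B)+\delta$ for every event $\mathcal B$. The algorithm's parameters are public.

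We write $L=\log(1/\delta)$. The Rényi divergence of order $a>1$ is
$$D_a(P\|P')=\frac1{a-1}\log\mathbb E_{P'}\big[(dP/dP')^a\big].$$

## 3 DPALS: Private Alternating Least Squares

### 3.1 Algorithm

We recall DPALS with regularization $\lambda=0$, the setting of the utility theorem. It starts from a matrix $V^0$ with orthonormal columns and clips all ratings to $[-\Gamma_M,\Gamma_M]$. Round $t=0,\dots,T$ has two steps.

1. **User update.** Each user computes
$$\Big(\sum_{j\in S_i^t}V_j^tV_j^{t\top}\Big)^+\sum_{j\in S_i^t}M_{ij}V_j^t.$$
She projects this vector onto the ball of radius $\Gamma_u$ to obtain $U_i^t$.

2. **Item update** (for $t<T$). A user with more than $k$ entries in $\Omega^t$ keeps only $k$ of them, chosen at random. For each item, set
$$X_j=\sum_{i\in\Omega_j^t}U_i^tU_i^{t\top}+G_j,\qquad w_j=\sum_{i\in\Omega_j^t}M_{ij}U_i^t+g_j,\qquad \widetilde V_j=\Pi_{\rm PSD}(X_j)^+w_j.$$
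Then set $V^{t+1}=\widetilde V(\widetilde V^\top\widetilde V)^{-1/2}$, using a pseudoinverse if necessary.

Here $G_j$ is symmetric with independent $\mathcal N(0,\sigma^2\Gamma_u^4)$ entries on and above the diagonal, and $g_j\sim\mathcal N(0,\sigma^2\Gamma_u^2\Gamma_M^2I)$. All noise is drawn independently. The map $\Pi_{\rm PSD}$ sets negative eigenvalues to zero. The output is $(U^T,V^T)$.

### 3.2 Privacy Guarantee

**Theorem 1 (Privacy guarantee).** *Let $\rho=kT/\sigma^2$, and fix the data and all sampling choices. Adding or removing one user changes the law of $(V^1,\dots,V^T)$ by at most $a\rho$ in $D_a$, for every $a>1$. Consequently, DPALS is $(\rho+2\sqrt{\rho L},\delta)$-joint DP.*

Appendix A gives the proof, which is the accounting used by Chien et al. Our $\rho$ is twice theirs because we charge for both $X_j$ and $w_j$. The constant in $\sigma$ absorbs the difference.

## 4 Convergence Guarantee for DPALS

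Define
$$\gamma=\kappa^6\mu^3r^2\sqrt m\,\log^2(\kappa n),\qquad \beta=\frac{\gamma\sqrt L}{\varepsilon n\sqrt p}.$$

**Theorem 2 (Utility guarantee).** *There are constants $C,n_0$ with the following property. Let Assumptions 1 and 2 hold, with $n\ge n_0$, $\delta\in(0,1)$ and $\varepsilon\in(0,L)$. Suppose that*
$$p\ge\mu^6\kappa^{12}r^6\frac{\log^3n}{m},\qquad \beta\le1,\qquad \|(I-V^*V^{*\top})V^0\|\le\frac{C_0}{\kappa^2r^2\log n}.$$
*Run DPALS with $1\le T\le4\log n$ and*
$$k=C_0mp\log n,\quad \sigma=\frac{C_0\sqrt{kTL}}{\varepsilon},\quad \Gamma_u=\frac{C_0\mu\sigma_1^*\sqrt r}{\sqrt n},\quad \Gamma_M=\frac{\mu^2r\sigma_1^*}{\sqrt{mn}}.$$
*The output is $(\varepsilon,\delta)$-joint DP. With $\zeta=\beta+(C/\log n)^T$, it satisfies*
$$\|M-U^T(V^T)^\top\|_F\le C\zeta\,\sigma_1^*,\qquad \|M-U^T(V^T)^\top\|_\infty\le C\zeta\,\frac{\mu\sqrt r\,\sigma_1^*}{\sqrt n}$$
*with probability at least $1-n^{-10}$. If $\varepsilon\le n^{0.99}$, then $T=\lceil\log(\mu\kappa n/\varepsilon)\rceil$ is in the allowed range and gives $\zeta\le2\beta$.*

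**Remark 1.** In this notation, the two bounds of Chien et al. are $C\kappa\sqrt m\,\beta\|M\|_F$ and $C\kappa\beta\mu^2r\sigma_1^*/\sqrt n$. Up to constants, ours are smaller by factors of at least $\kappa\sqrt m$ and $\kappa\mu\sqrt r$.

**Remark 2.** Chien et al. assume that $\beta$ is below a small constant. Since $\varepsilon<L$ gives $\beta\ge1/(n\sqrt\varepsilon)$, their assumption already forces $n\ge n_0$ when $\varepsilon\le n$.

**Remark 3.** The exponent $0.99$ can be any constant below $1$. The original statement omits a cap on $\varepsilon$, but its choice of $T$ requires one. Take $r=\mu=p=1$, $m=n=\varepsilon$ and $L=2n$. Then $T=0$, so $V^0$ is never updated and the relative error can be of order $1/\log n$. The stated bound would be $O(\log^2n/\sqrt n)$.

**Proof sketch.** The algorithm and the claims scale with $M$, so assume $\sigma_1^*=1$. Put $b=\mu\sqrt r$ and $A=U^*\Sigma^*$. Then
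$$M=AV^{*\top},\qquad \kappa^{-2}I\preceq A^\top A\preceq I,\qquad \|A_i\|\le\frac b{\sqrt n},\qquad \|V_j^*\|\le\frac b{\sqrt m}.$$
Also $\Gamma_u=C_0b/\sqrt n$ and $\Gamma_M=b^2/\sqrt{mn}$, so no rating is clipped.

Consider one round and drop the superscript $t$. For $V$ with orthonormal columns, define
$$Q=V^{*\top}V,\qquad \Delta=(I-VV^\top)V^*,\qquad d=d(V)=\|\Delta\|_F.$$
Call such a $V$ *close* if $d\le\bar d:=1/(100\kappa)$. The noise level is
$$\alpha:=\frac{\kappa^2b^3\sigma\sqrt{r\log n}}{np}\lesssim\frac{\beta}{\kappa^4\sqrt{\log n}},\tag{1}$$
where the inequality uses $\sigma\lesssim\sqrt{mpL}\,\log n/\varepsilon$.

Let $\Xi_{ij}=\mathbf 1[(i,j)\in\Omega]-p$ be the centered mask. Randomness enters the proof through three conditions, each required for all $i$ and $j$. The first does not involve the iterates:
$$|\Omega_i|\le k,\quad \sum_{i\in S_j}A_iA_i^\top\preceq2qI,\quad \|\Xi\|\lesssim\sqrt{np\log n},\quad b\|G_j\|+\sqrt m\|g_j\|\lesssim\frac{p\alpha}{\kappa^2}.\tag{R}$$
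The other two bound the Gram matrices from below:
$$\sum_{j\in S_i}V_jV_j^\top\succeq\frac q4I,\tag{U}$$
$$\sum_{i\in\Omega_j}U_iU_i^\top\succeq\frac p{16\kappa^2}I.\tag{V}$$

Because (U) is only a lower bound, we may discard the long rows of $V$ when proving it. This is why $V$ need not be incoherent. For (V), clipping ensures that $U$ has no long rows. The theorem follows by iterating the next three lemmas, in which the hypotheses of Theorem 2 are in force. Appendix B has the full proofs.

**Lemma 3 (Sampling).** *There is a constant $c_1>0$ such that:*

*(a) Condition (R) holds with probability at least $1-n^{-11}$.*

*(b) For a fixed close $V$, condition (U) fails at a given $i$ with probability at most $e^{-c_1\log^2n}$.*

*(c) For a fixed $U$ with $\max_i\|U_i\|\le\Gamma_u$ and $\sigma_{\min}(U)\ge1/(2\kappa)$, condition (V) fails at a given $j$ with probability at most $e^{-c_1\log^2n}$.*

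**Lemma 4 (The user update is stable).** *Suppose $V$ is close and (R), (U) hold. Then $U=AQ+E$, where*
$$\|E_i\|^2\le\frac4q\sum_{j\in S_i}(A_i\cdot\Delta_j)^2,\qquad \|E\|_F\le3d,\qquad \sigma_{\min}(U)\ge\frac1{2\kappa}.$$

**Lemma 5 (The item update contracts).** *Suppose also that (V) holds. Then $\sigma_{\min}(\widetilde V)\ge1/4$, and the next iterate $V'$ satisfies*
$$d(V')\lesssim\frac d{\log n}+\alpha.$$

### 4.1 Reusing One Set of Observations

In the *single-sample model*, one set $\Omega$ is drawn at rate $p$, independently of $V^0$. Every item update uses $\Omega^t=\Omega$. Each $S^t$ keeps each entry of $\Omega$ independently with probability $1/T$.

The iterates now depend on the sample. However, Theorem 1 says that $V^t$ is distributed almost as it would be without user $i$. This is enough to recover (U) and (V).

**Theorem 6 (Single-sample guarantee).** *There is a constant $c>0$ such that Theorem 2 also holds in the single-sample model, provided that $T\ge2$ and $\varepsilon^2\le cL\log^2n$.*

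Since $\varepsilon<L$, the last condition holds whenever $\varepsilon\le c\log^2n$. The proof is in Appendix C.

## 5 Conclusion

The clipping that bounds the sensitivity of DPALS also supplies all the incoherence that its convergence proof needs. Using it reduces the utility theorem to one stable step and one contracting step. We have not revisited the separate initialization theorem of Chien et al. Our single-sample extension also leaves open the regime $\varepsilon^2\gg L\log^2n$, where the noise is too weak for our argument.

## A Proof of Theorem 1

We use three facts from Mironov (2017):

- $D_a(\mathcal N(x,\sigma^2I)\,\|\,\mathcal N(y,\sigma^2I))=a\|x-y\|^2/(2\sigma^2)$.
- Uniform bounds on $D_a$ add under adaptive composition and survive post-processing.
- A bound $D_a\le s$ for all neighboring inputs implies $(s+L/(a-1),\delta)$-differential privacy.

Regard each round as releasing, for all $j$, the upper triangle of $X_j/\Gamma_u^2$ and the vector $w_j/(\Gamma_u\Gamma_M)$. Given the earlier releases, this is a sum of separate user contributions plus $\mathcal N(0,\sigma^2I)$ noise. A user contributes to at most $k$ items, with squared norm at most $2$ for each. One round therefore costs $ak/\sigma^2$, and $T$ rounds cost $a\rho$.

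With the sampling choices fixed, every other user's output is a function of the releases and her own record. This is the billboard argument of Hsu et al. (2014). Taking $a=1+\sqrt{L/\rho}$ and averaging over the sampling choices gives the joint DP claim. ∎

## B Proofs from Section 4

We use the following tail bounds from Tropp (2015).

**Fact 1 (Matrix Chernoff; Theorem 5.1.1).** Let $Y$ be a sum of independent positive semidefinite $h\times h$ matrices, each of norm at most $B$. If $\mathbb EY\succeq aI$, then $Y\succeq aI/2$ except with probability at most $he^{-a/(8B)}$. If $\mathbb EY\preceq aI$, then $Y\preceq2aI$ except with at most the same probability.

**Fact 2 (Matrix Bernstein and Gaussian series; Theorems 6.1.1 and 4.1.1).** Let $Y$ be a sum of independent centered $h_1\times h_2$ matrices, each of norm at most $B$. If $\|\mathbb EYY^\top\|\le v$ and $\|\mathbb EY^\top Y\|\le v$, then
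$$\Pr[\|Y\|\ge s]\le(h_1+h_2)\exp\Big(-\frac{s^2}{2v+2Bs/3}\Big).$$
If the summands are instead fixed matrices times independent standard Gaussians, the bound holds with $B=0$.

Throughout, $n$ is sufficiently large. The hypotheses on $p$ and $T$ give
$$\min(np,\,mp,\,nq)\ge mq\ge\tfrac14\mu^6\kappa^{12}r^6\log^2n.\tag{2}$$

Let $\Delta'=(I-V^*V^{*\top})V=V-V^*Q$. Then $\Delta^\top\Delta=I-QQ^\top$ and $\Delta'^\top\Delta'=I-Q^\top Q$. For close $V$, it follows that
$$\|\Delta'\|_F=d,\qquad 0.99\le\sigma_{\min}(Q)\le\|Q\|\le1,\qquad \|V_j\|\le\frac b{\sqrt m}+\|\Delta'_j\|.\tag{3}$$
The first identity does not require closeness.

### B.1 Proof of Lemma 3

Every application of Fact 1 below has $a/B\gtrsim\log^2n$, by (2).

(a) The first two bounds follow from Fact 1 with $(a,B)=(mp,1)$ and $(q,b^2/n)$. The third follows from Fact 2 with $v=np$ and $B=1$. The Gaussian case of Fact 2 gives
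$$\|G_j\|\lesssim\sigma\Gamma_u^2\sqrt{r\log n},\qquad \|g_j\|\lesssim\sigma\Gamma_u\Gamma_M\sqrt{r\log n},$$
which is the fourth bound by the definition of $\alpha$. With suitable constants, each of these $O(n)$ events fails with probability at most $n^{-13}$.

(b) Call row $j$ *long* if $\|V_j\|>2b/\sqrt m$. By (3), a long row satisfies $\|V_j\|\le2\|\Delta'_j\|$. The squared norms of the long rows therefore sum to at most $4d^2\le1/2$. Since $V^\top V=I$, the remaining rows satisfy $\sum V_jV_j^\top\succeq I/2$. Apply Fact 1 to those rows with $(a,B)=(q/2,4b^2/m)$. Restoring the long rows only adds positive semidefinite terms.

(c) Apply Fact 1 with $(a,B)=(p/(4\kappa^2),\Gamma_u^2)$. ∎

### B.2 Proof of Lemma 4

Since $V^*=VQ^\top+\Delta$, we have
$$M=AQV^\top+A\Delta^\top.\tag{4}$$
Let $V_{S_i}$ be the submatrix of $V$ with rows in $S_i$. By (U), it has full column rank and $\|V_{S_i}^+\|^2\le4/q$. By (4), the solution of user $i$ before clipping is
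$$(AQ)_i+V_{S_i}^+\,(A_i\cdot\Delta_j)_{j\in S_i}.$$
Clipping projects onto a ball that contains $(AQ)_i$, so it cannot increase the distance to that point. This proves the bound on $\|E_i\|$.

Now sum over users, exchange the two sums, and use (R):
$$\|E\|_F^2\le\frac4q\sum_j\Delta_j^\top\Big(\sum_{i\in S_j}A_iA_i^\top\Big)\Delta_j\le8d^2.$$
Finally, $\sigma_{\min}(U)\ge0.99/\kappa-3d\ge1/(2\kappa)$. ∎

### B.3 Proof of Lemma 5

Project $A$ onto the column span of $U$, writing $A=UN+W$ with $N=U^+A$ and $U^\top W=0$. Substituting $A=(U-E)Q^{-1}$ gives
$$N=(I-U^+E)Q^{-1},\qquad W=-(I-UU^+)EQ^{-1}.$$
By Lemma 4, $\|U^+E\|\le6\kappa d\le0.06$. Hence the singular values of $N$ lie in $[1/2,2]$, and $\|W\|_F\le4d$.

By (R), no entry of $\Omega$ is discarded. By (1), $\alpha\to0$ as $n\to\infty$, so (R) and (V) give
$$X_j\succeq\frac p{32\kappa^2}I.\tag{5}$$
Thus $\widetilde V_j=X_j^{-1}w_j$. Substituting $M_{ij}=U_i\cdot NV_j^*+W_i\cdot V_j^*$ into $w_j$ gives $\widetilde V=V^*N^\top+F$, where
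$$F_j=X_j^{-1}\big(K_jV_j^*-G_jNV_j^*+g_j\big),\qquad K_j=\sum_{i\in\Omega_j}U_iW_i^\top.$$

Because $U^\top W=0$, we can center the mask: $K_j=\sum_i\Xi_{ij}U_iW_i^\top$. For each of the $r^2$ matrix positions, this is $\Xi^\top$ applied to a vector indexed by the users. Therefore
$$\sum_j\|K_j\|_F^2\le\|\Xi\|^2\sum_i\|U_i\|^2\|W_i\|^2\le\|\Xi\|^2\,\Gamma_u^2\,\|W\|_F^2\lesssim pb^2d^2\log n.$$
The middle inequality holds because $U$ is clipped. Combining this with (5), (R) and $\|V_j^*\|\le b/\sqrt m$, we obtain
$$\|F\|_F\lesssim\frac{\kappa^2}p\Big(\frac b{\sqrt m}\cdot bd\sqrt{p\log n}+\frac{p\alpha}{\kappa^2}\Big)=\kappa^2b^2\sqrt{\frac{\log n}{mp}}\;d+\alpha\le\frac d{\log n}+\alpha.$$

In particular, $\sigma_{\min}(\widetilde V)\ge1/2-\|F\|\ge1/4$. So $V'$ is an orthonormal basis for the span of $\widetilde V$. Since $V^*=(\widetilde V-F)N^{-\top}$,
$$d(V')=\|(I-V'V'^\top)FN^{-\top}\|_F\le2\|F\|_F.\qquad∎$$

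### B.4 Proof of Theorem 2

**Privacy.** Here $\rho=\varepsilon^2/(C_0^2L)$. Since $C_0\ge3$ and $\varepsilon<L$, we have $\rho+2\sqrt{\rho L}\le\varepsilon/9+2\varepsilon/3<\varepsilon$. Apply Theorem 1.

**Convergence.** Write $d_t=d(V^t)$. The starting point is close, because $d_0\le\sqrt r\,C_0/(\kappa^2r^2\log n)$.

Suppose $V^t$ is close. Lemma 3(a) gives (R). The set $S^t$ is independent of $V^t$, so Lemma 3(b) gives (U), and Lemma 4 applies. For $t<T$, the set $\Omega^t$ is independent of $U^t$, so Lemma 3(c) gives (V). Lemma 5 then yields
$$d_{t+1}\le C'\Big(\frac{d_t}{\log n}+\alpha\Big)$$
for a constant $C'$. By (1), the right side is at most $\bar d$, so $V^{t+1}$ is close.

The total failure probability is at most $(T+1)(n^{-11}+2ne^{-c_1\log^2n})\le n^{-10}$. Outside that event,
$$d_T\le(C'/\log n)^T+2C'\alpha\lesssim\zeta.$$

**Error bounds.** In the last round, (4) gives $M-UV^\top=A\Delta^\top-EV^\top$. By Lemma 4, its Frobenius norm is at most $4d_T$.

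For the entries, Lemma 4 gives $\|E_i\|\le2bd_T/\sqrt{nq}$, and clipping gives $\|E_i\|\le2\Gamma_u$. Also $\|V_j\|\le b/\sqrt m+d_T$ by (3). Since $b^2\le mq$,
$$|A_i\cdot\Delta_j-E_i\cdot V_j|\le\frac{bd_T}{\sqrt n}+\frac{2bd_T}{\sqrt{nq}}\cdot\frac b{\sqrt m}+2\Gamma_ud_T\lesssim\frac{bd_T}{\sqrt n}.$$

**The choice of $T$.** From $1/(n\sqrt\varepsilon)\le\beta\le1$ we get $\varepsilon\ge n^{-2}$, and from $p\le1$ we get $\mu\kappa\le n^{1/6}$. If $\varepsilon\le n^{0.99}$, then $T=\lceil\log(\mu\kappa n/\varepsilon)\rceil$ lies between $0.01\log n$ and $4\log n$. For large $n$, this gives $(C/\log n)^T\le n^{-2}\le1/(n\sqrt\varepsilon)\le\beta$. ∎

## C Proof of Theorem 6

Theorem 1 is unchanged, Lemma 3(a) uses only the marginal laws of the samples, and Lemmas 4 and 5 are deterministic. It therefore suffices to establish (U) and (V) in each round.

Call a probability *negligible* if it is at most $e^{-c'\log^2n}$ for a constant $c'>0$. By Fact 1, the following hold for all $j$, except with negligible probability:
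$$|\Omega_j|\le2np,\qquad \frac p{2\kappa^2}I\preceq\sum_{i\in\Omega_j}A_iA_i^\top\preceq2pI.\tag{6}$$

**A sufficient condition for (V).** Define
$$Z_i=\frac1q\sum_{j\in S_i}(A_i\cdot\Delta_j)^2,\qquad z_i=\|\Delta A_i\|^2+\frac{\bar d^{\,2}\|A_i\|^2}r.$$
Call user $i$ *typical* if $Z_i\le2z_i$, and let $\mathcal T_j$ be the set of typical users in $\Omega_j$. Under the hypotheses of Lemma 4, condition (V) follows from
$$\sum_{i\in\mathcal T_j}A_iA_i^\top\succeq\frac p{8\kappa^2}I.\tag{7}$$
Indeed, Lemma 4 and (6) give
$$\sum_{i\in\mathcal T_j}\|E_i\|^2\le8\sum_{i\in\Omega_j}z_i\le32p\bar d^{\,2}.$$
So the submatrix of $U=AQ+E$ with rows in $\mathcal T_j$ has smallest singular value at least
$$\Big(\frac{0.99}{\sqrt8}-\frac{\sqrt{32}}{100}\Big)\frac{\sqrt p}\kappa\ge\frac{\sqrt p}{4\kappa}.$$

**Round $0$.** Condition on $V^0$, which is independent of the sample. Lemma 3(b) gives (U).

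Fix $j$. The events $\{i\in\mathcal T_j\}$ are independent across users. The event $j\in\Omega_i\setminus S_i$ has probability $p-q\ge p/2$. Conditionally on it, $Z_i$ has mean at most $\|\Delta A_i\|^2\le z_i$. Markov's inequality therefore gives $\Pr[i\in\mathcal T_j]\ge p/4$. Fact 1 with $(a,B)=(p/(4\kappa^2),b^2/n)$ now gives (7), except with negligible probability.

**Later rounds.** Suppose Lemma 5 applied in round $t-1$. Then (5), (6) and (R) give
$$\|V_j^t\|\le4\|\widetilde V_j\|\lesssim\frac{\kappa^2}p\big(np\,\Gamma_u\Gamma_M+\|g_j\|\big)\lesssim\frac{\kappa^2b^3}{\sqrt m}.$$
Let $\mathcal V$ be the set of close matrices that obey this row bound, with its constant fixed. Let $\mathcal B_i$ be the set of pairs $(V,S_i)$ with $V\in\mathcal V$ for which user $i$ violates (U) or is not typical.

Fix $V\in\mathcal V$ and draw $S_i$ at rate $q$. Since $\Delta_j=V_j^*-QV_j$, the variable $Z_i$ is a sum of independent nonnegative terms, each at most
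$$B\lesssim\frac{\|A_i\|^2\kappa^4b^6}{mq}.$$
Its mean is at most $z_i$. If $A_i=0$, the user is always typical. Otherwise $z_i/B\gtrsim mq/(\kappa^6b^6r)\gtrsim\log^2n$ by (2). Fact 1 and Lemma 3(b) now give a constant $c_2>0$ such that
$$\Pr[(V,S_i)\in\mathcal B_i]\le e^{-c_2\log^2n}\quad\text{for every fixed }V.\tag{8}$$
For $V\notin\mathcal V$ this probability is zero by definition.

Let $V^{t,-i}$ be the iterate of a run without user $i$. It is independent of $S_i^t$, so (8) applies to it. By Cauchy–Schwarz, $D_2(P\|P')\le2\rho$ implies $P(\mathcal B)\le e^\rho\sqrt{P'(\mathcal B)}$ for every event $\mathcal B$. Apply this through Theorem 1, conditionally on $\Omega$ and all sampling choices. Averaging with Jensen's inequality gives
$$\Pr[(V^t,S_i^t)\in\mathcal B_i]\le e^\rho\sqrt{\Pr[(V^{t,-i},S_i^t)\in\mathcal B_i]}\le\exp\Big(\rho-\frac{c_2}2\log^2n\Big).$$
Since $\rho\le\varepsilon^2/L\le c\log^2n$, this is negligible for $c=c_2/4$.

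Take a union bound over all $i$ and $1\le t\le T$. Outside the excluded events, $V^t\in\mathcal V$ implies that (U) holds and every user is typical. Then (6) gives (7), and hence (V). For $t<T$, Lemma 5 and the row bound give $V^{t+1}\in\mathcal V$. Round $0$ gives $V^1\in\mathcal V$, so the induction runs through all rounds. The total failure probability is at most $(T+1)n^{-11}$ plus a negligible term, and the rest of Appendix B.4 applies unchanged. ∎
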